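# NETWORKS ON WHICH LEXICOGRAPHICAL LABELING IS EXPONENTIAL FOR EVERY ORDER OF THE ARCS

Claude

*Autonomous unpublished manuscript*

Depth-first labeling along a fixed order of the arcs makes the Ford–Fulkerson method finite for all real capacities. We construct acyclic networks with $m$ arcs on which this method, started from the zero flow, needs $2^{\Omega(m)}$ augmentations whichever order is chosen. When the order is prescribed, it is PSPACE-complete to decide whether the final flow uses a given arc, and there are ordered graphs on which almost all capacities between 1 and 2 cause $2^{\Omega(\sqrt m)}$ augmentations. The lower bound for all orders and the PSPACE-hardness carry over to Pla's out-of-kilter algorithm for potential problems.

## 1. Introduction

Lexicographical labeling was used by J.-M. Pla [15] in 1971 to prove that his out-of-kilter algorithm for tensions stops on arbitrary real data. One fixes a total order on the arcs and labels depth first, always trying the smallest usable arc. Pla pointed out that the same device disposes of the non-terminating example of Ford and Fulkerson [10], and that programmers are likely to use it without being told to.

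Tucker [16] proved finiteness for all "consistent" labeling processes. Fulkerson conjectured that all of them are polynomial, as breadth-first labeling is [6, 8]. Megiddo and Galil [14] disproved the conjecture. Dean, Goemans and Immorlica [5] showed that depth-first search is finite but need not be polynomial, and Hadjiat [13] gave a hard instance of the tension problem.

The examples in [5, 14] concern a particular scanning rule and particular capacities, and they leave three hopes standing. A better order might cure the method, as it does in planar networks [3]. A slight perturbation of the data might cure it, as a perturbation of the costs does for successive shortest paths [4]. Failing that, the flow it returns might be obtainable by a shortcut. We show that all three hopes fail, the last one unless P = PSPACE. Starting always from the zero flow, we prove the following:

(i) There are acyclic networks with $46k+1$ arcs on which *every* order leads to at least $2^k$ augmentations. This remains true if each branching of the search is chosen adaptively, with full knowledge of the data, provided that the search retreats only when it must (Theorem 1);

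(ii) Given a network with integer capacities, an order and an arc, it is PSPACE-complete to decide whether the final flow uses that arc (Theorem 2);

(iii) There are ordered graphs with $O(k^2)$ arcs on which at least $2^k$ augmentations occur for *all* capacities in $[1,2]$ such that two specified capacities have an irrational ratio (Theorem 3).

Section 7 transfers the bound for every order, and the hardness in (ii), to Pla's algorithm.

Some ingredients of (ii) and (iii) are borrowed. The doubling graph of Section 5.1 is the counting gadget of Disser and Skutella [7], which descends from Zadeh [17]; we drive it by an order instead of costs. Circuits were evaluated by flows in [12]. Backman and Huynh [2] ran the Euclidean algorithm by augmentations, with paths chosen freely by an adversary. PSPACE-completeness results of the same type as (ii) are known for the simplex method [1, 9] and the Lemke–Howson method [11].

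## 2. Definitions and notations

A *network* consists of a finite directed graph $G=(X,U)$ with $m$ arcs, a source $s$, a sink $t$, and positive real capacities $\kappa$. There are no loops, two vertices are joined by at most one arc, and no arc enters $s$ or leaves $t$. A *flow* $f$ satisfies $0\le f\le\kappa$ and is conservative outside $\{s,t\}$.

An arc $(x,y)$ gives two *steps*: $x\to y$, of residual capacity $\kappa(x,y)-f(x,y)$, and $y\to x$, of residual capacity $f(x,y)$. A step is *open* if its residual capacity is positive, and *closed* otherwise.

A *chain* is a sequence of distinct vertices, each adjacent to the next. It is open if all its steps are, and *augmenting* if moreover it goes from $s$ to $t$. We write $Qw$ for the chain $Q$ followed by the vertex $w$. A flow is maximum if and only if it has no augmenting chain [10].

A *run* is a finite sequence of augmentations leading from the zero flow to a maximum flow. The $i$-th augmentation sends along an augmenting chain $P_i$ a positive amount, at most the least residual capacity of $P_i$. The run is *full* if this bound is always attained. The Ford–Fulkerson method produces full runs; the others will serve in the proofs.

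A total order $\mathbf O$ on $U$ gives each vertex a *list* of its neighbours. Conversely, any system of lists comes from a total order once every arc is subdivided into two arcs of the same capacity. Indeed, each new arc then has exactly one old end, so the lists can be concatenated, and no choice arises at the new vertices. We may therefore work with lists. When only the beginning of a list is given, the rest is arbitrary.

## 3. Statement of the problem

3.1. The lexicographical labeling process starts at $s$. It advances to the first unlabeled vertex of the current list to which the step is open, retreats if there is none, and stops on reaching $t$.

Compare two augmenting chains by the list of the vertex at which they part. The process then finds the smallest augmenting chain. Indeed, an open step from an abandoned vertex leads only to an abandoned vertex or to the current chain, so nothing is lost by skipping abandoned vertices. The *lexicographical run* is the full run which always uses the smallest augmenting chain. Our problem is to determine how long it must be, and how hard its outcome is to compute.

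3.2. Let us call a run *depth-first* if it has the following property:

> (D) If $Q$ is an initial segment of $P_i$, and some augmenting chain begins with $Q$ after the $i$-th augmentation, then $P_{i+1}$ begins with $Q$.

No order appears in this definition, and every choice which (D) does not dictate is free.

Let $Q$ be a chain from $s$ to a vertex $v$, not containing $t$. A vertex $w\notin Q$ is *blocked by* $Q$ if no open chain goes from $w$ to $t$ without meeting $Q$.

**Lemma**

*Let $w\notin Q$, and augment along a chain which begins with $Q$. If $w$ was blocked by $Q$, it remains so. If the step $v\to w$ was closed, it remains so.*

*Proof*

Let $Z$ be the set of blocked vertices. Every open step from $Z$ ends in $Z$ or in $Q$. The augmenting chain avoids $Z$, so no arc incident with $Z$ is altered. This gives the first assertion. The step $v\to w$ could only be opened by a chain using $w\to v$, and such a chain does not begin with $Q$. ∎

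The next proof is essentially Pla's finiteness argument [15, Proposition 6].

**Proposition 1**

*After any amount is sent along the smallest augmenting chain $P$, no augmenting chain is smaller than $P$. The lexicographical run is finite and depth-first.*

*Proof*

Suppose that a smaller chain $P'$ is augmenting afterwards. Let $Q$, ending at $v$, be the longest common initial segment of $P$ and $P'$, and let $w$ follow $v$ on $P'$. Before the augmentation, either $v\to w$ was closed or $w$ was blocked by $Q$, since $P$ was smallest. By the lemma this is still so, a contradiction.

The chains of the lexicographical run therefore increase strictly. Property (D) follows, because a chain lying between two chains which begin with $Q$ also begins with $Q$. ∎

**Proposition 2**

*In a depth-first run, the augmentations whose chains begin with a given chain $Q$ are consecutive. A full depth-first run has at most $2^m$ augmentations.*

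*Proof*

The first assertion is clear for $Q=(s)$. Assume it for $Q$, ending at $v$. Suppose that $P_i$ begins with $Qw$, and that $P_{i+1}$ begins with $Q$ but not with $Qw$. By (D), after the $i$-th augmentation either $v\to w$ is closed or $w$ is blocked by $Q$. By the lemma, this persists as long as the chains begin with $Q$. Hence $Qw$ is never used again.

In a full run two consecutive chains differ, so no chain occurs twice. ∎

We call these consecutive augmentations the *phase* of $Q$. By (D), no augmenting chain begins with $Q$ at the moment its phase ends.

## 4. Networks for which no order is efficient

4.1. Let $H$ be an acyclic network with source $\sigma$, sink $\tau$ and maximum flow value $F>0$. We embed it in a network $H^+$ with a new source $s$ and a new sink $t$.

The source is the root of a tree whose arcs are directed away from it. Its children are $b_1,b_2,b_3$. The children of $b_j$ are $p_j$ and $q_j$. The children of $p_j$ are the leaves $x_j,x'_j$, and those of $q_j$ are the leaves $y_j,y'_j$. The new arcs and their capacities are as follows, for $j=1,2,3$:

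| Arcs | Capacity |
|---|---|
| $(s,b_j)$ | $11F$ |
| all other arcs of the tree | $5F$ |
| from each leaf to $t$ | $3F$ |
| $(x_j,\sigma)$, $(x'_j,\sigma)$, $(y_j,\tau)$, $(y'_j,\tau)$ | $2F$ |
| $(\tau,t)$ | $F$ |

We have added 23 vertices and 46 arcs. The network $H^+$ is acyclic, and its maximum flow value is $30F$.

A flow $f$ of $H^+$ induces a flow of $H$, whose value we denote by $h$. Since $H$ is acyclic, $h=0$ means that $H$ carries no flow at all. Conservation at $\sigma$ and $\tau$ gives, with sums over the leaves,

$$\sum_x f(x,\sigma)=h\le F,\qquad \sum_y f(y,\tau)=f(\tau,t)-h\le F. \tag{1}$$

Thus at most $4F$ passes through a leaf, and at most $10F$ through $b_j$. Consequently the following steps are *always open*: from $s$ to $b_j$, from $p_j$ or $q_j$ to a child, and from a leaf to the adjacent terminal of $H$.

**Proposition 3**

*(i) If $h<F$, there is an open chain in $H$ from $\sigma$ to $\tau$, and an open chain from $\tau$ to $t$ whose inner vertices lie in some set $\{q_j,y_j,y'_j\}$.*

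*(ii) If $h>0$, there is an open chain in $H$ from $\tau$ to $\sigma$, and an open chain from $\sigma$ to $t$ whose inner vertices lie in some set $\{p_j,x_j,x'_j\}$.*

*Proof*

The chain in $H$ exists in case (i) because the induced flow is not maximum. In case (ii) it is the reverse of a path carrying flow.

In case (i), we are done if $(\tau,t)$ is not saturated. Otherwise (1) gives a leaf, say $y_j$, with $f(y_j,\tau)>0$. Then $\tau\to y_j$, $y_j\to q_j$ and $q_j\to y'_j$ are open. At most $5F$ passes through $q_j$, so one of the arcs $(y_j,t)$, $(y'_j,t)$ is not saturated.

In case (ii), (1) gives a leaf $x$ with $f(x,\sigma)>0$, and the same argument applies. ∎

4.2. From now on we fix a depth-first run of $H^+$. Let $Q$ be one of the six chains $(s,b_j,p_j)$, $(s,b_j,q_j)$. If the first chain of its phase begins with $Qz$, the phase of $Qz$ will be called the *first stage* of $Q$.

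**Proposition 4**

*Each of the six chains $Q$ has a non-empty phase, and $Qz$ is still open after each augmentation of the first stage. At the end of that stage:*

*(i) if $Q=(s,b_j,p_j)$, then $\sigma$ is blocked by $Q$ and $h=F$;*

*(ii) if $Q=(s,b_j,q_j)$, then $\tau$ is blocked by $Q$ and $h=0$.*

*Proof*

Before the phase of $(s,b_j)$, the subtree of $b_j$ receives no flow, so $(s,b_j,p_j,x_j,t)$ is augmenting. As the run ends with a maximum flow, this phase takes place.

Let $Q=(s,b_j,p_j)$. During the phase of $(s,b_j)$, the arc $(b_j,p_j)$ is used only by chains which begin with $Q$. Until the first of them, the subtree of $p_j$ receives no flow, and $(s,b_j,p_j,x_j,t)$ stays augmenting. So the phase of $(s,b_j)$ cannot end before that of $Q$ has begun.

During the first stage of $Q$, the child of $p_j$ other than $z$ receives no flow. Hence $f(b_j,p_j)\le 4F$, and $Qz$ stays open. When the stage ends, $z$ must therefore be blocked by $Q$. Since $z\to\sigma$ is open, $\sigma$ is blocked as well. The chains of Proposition 3(i) avoid $Q$, so $h=F$.

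For $Q=(s,b_j,q_j)$ the argument is the same, with $\tau$ in place of $\sigma$, and Proposition 3(ii) gives $h=0$. ∎

Thus $H$ is filled and emptied several times. It remains to show that the run cannot fill it by some cheaper method than a depth-first run of $H$.

**Proposition 5**

*Suppose that every depth-first run of $H$ has at least $A$ augmentations. Then every depth-first run of $H^+$ has at least $2A$.*

*Proof*

Initially $h=0$. The phases of the three chains $(s,b_j)$ follow one another in some order. By Proposition 4, we have $h=F$ at some moment of the first, $h=0$ at some moment of the second, and $h=F$ at some moment of the third. It suffices to show that at least $A$ augmentations separate a moment with $h=0$ from the next moment with $h=F$.

The network $H$ meets the rest of $H^+$ only in $\sigma$ and $\tau$. So an augmenting chain which uses arcs of $H$ uses them in a single segment joining these two vertices. Consider the first such chain after a moment with $h=0$. It crosses $H$ from $\sigma$ to $\tau$. Before reaching $\sigma$ it lies in the tree, so it begins with a chain

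$$R=(s,b_j,p_j,z,\sigma).$$

By Proposition 4 and the lemma, $\sigma$ is blocked by $(s,b_j,p_j)$ from the end of the first stage to the end of the phase. The phase of $R$ is therefore contained in the first stage, and $R$ is still open after each of its augmentations.

Take the chains, from the one just considered to the end of the phase of $R$, which use arcs of $H$. They all cross $H$ from $\sigma$ to $\tau$, and the other chains of the phase leave $H$ unaltered. Their segments in $H$, with the same amounts, thus form a sequence of augmentations of $H$ starting from the zero flow.

Suppose that, after one of these augmentations, $H$ contains an open chain $S$ from $\sigma$ to $\tau$. Then $h<F$. By Proposition 3(i), $R$ followed by $S$ extends to an augmenting chain of $H^+$. If $S$ shares an initial segment of at least one step with the segment just used, then (D) forces the next chain of the run to begin with $R$ followed by that initial segment. Our sequence therefore satisfies (D) in $H$.

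The same extension shows that the phase of $R$ cannot end while $h<F$. So the sequence is a depth-first run of $H$. It has at least $A$ augmentations, and $h$ reaches $F$ only at the last of them. ∎

Let $N_0$ be a single arc of capacity 1, and put $N_{k+1}=N_k^+$. Propositions 1 and 5 give the following:

**Theorem 1**

*The network $N_k$ is acyclic, with $23k+2$ vertices, $46k+1$ arcs and integer capacities at most $30^k$. Every depth-first run of $N_k$ has at least $2^k$ augmentations. In particular, so has the lexicographical run, for every order of the arcs and for every system of lists.*

By Proposition 2, this bound is best possible up to the constant in the exponent.

## 5. Complexity of the final flow

5.1. The lists are now prescribed. The *greedy walk* from a vertex repeatedly moves to the first unvisited vertex of the current list to which the step is open, and ends when there is none. If the greedy walk from $s$ meets $t$, its part up to $t$ is the smallest augmenting chain.

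Starting from the zero flow, consider the following process: $n$ greedy walks from the source, then $n$ from the sink, then $n$ from the source, and so on, with $\delta$ units sent along each walk. A network with lists is a *shuttle of size $n$ and unit $\delta$* if every one of these walks ends at the opposite terminal and has residual capacity at least $\delta$. A single arc of capacity $\delta$ is a shuttle of size 1.

Let $H$ be such a shuttle, with source $\sigma$ and sink $\tau$. Its *double* has a new source $s$, a new sink $t$, an arc $(s,\sigma)$ of capacity $n\delta$, and arcs $(s,\tau)$, $(\sigma,t)$, $(\tau,t)$ of any capacities not less than $n\delta$. The lists of $s$ and $t$ are both $(\sigma,\tau)$. The lists of $\sigma$ and $\tau$ are extended at the end by $(t,s)$.

**Proposition 6**

*The double is a shuttle of size $2n$ and unit $\delta$. The parts in $H$ of its successive walks are the successive walks of $H$.*

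*Proof*

A walk arriving at a terminal of $H$ follows the greedy walk of $H$, because the neighbours in $H$ come first. At the other terminal it cannot continue in $H$, and turns to the unvisited one of $s,t$. We obtain four *quarters* of $n$ walks each, where $\leadsto$ denotes a walk of $H$:

| Quarter | Walks | State of the new arcs afterwards |
|---|---|---|
| 1 | $s\to\sigma\leadsto\tau\to t$ | $(s,\sigma)$ and $(\tau,t)$ carry $n\delta$ |
| 2 | $s\to\tau\leadsto\sigma\to t$ | all four carry $n\delta$ |
| 3 | $t\to\sigma\leadsto\tau\to s$ | $(\sigma,t)$ and $(s,\tau)$ are empty again |
| 4 | $t\to\tau\leadsto\sigma\to s$ | all four are empty |

The last column shows that the required steps have residual capacity at least $\delta$. It also shows that the initial step towards $\sigma$ is closed exactly in quarters 2 and 4. Each walk ends where indicated, since $\sigma$ and $\tau$ have both been visited. The four quarters then repeat. ∎

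5.2. An *update tree* is a finite binary tree in which each inner node $\nu$ tests a Boolean variable and carries two bits $w(\nu,0)$, $w(\nu,1)$. No variable is tested twice on the way from the root to a leaf. A *pass* starts at the root. At $\nu$ it reads the value $\beta$ of the variable, replaces it by $w(\nu,\beta)$, and goes to the child numbered $\beta$.

**Proposition 7**

*From an update tree and initial values of its variables, one can construct in polynomial time a shuttle of size 1 and unit 1, with all capacities 1, in which each round trip executes one pass. Each variable has an arc which, after any round trip, carries flow if and only if the variable differs from its initial value.*

*Proof*

Each variable is represented by a ring. For each node $\nu$ testing that variable, the ring contains three consecutive vertices $b^0_\nu,a_\nu,b^1_\nu$, in clockwise order. The flows will be integral, so each arc is open in exactly one direction. The value is 0 if the whole ring is open clockwise, and 1 if it is open counterclockwise. We orient the arcs of each ring according to the initial value.

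The remaining arcs are called *links*. One goes from the source to $a_\rho$, where $\rho$ is the root. From $b^\beta_\nu$ a link goes to $a_{\nu'}$ if the child of $\nu$ numbered $\beta$ is an inner node $\nu'$, and to the sink if that child is a leaf.

The list of $a_\nu$ has the tail of its link first, then its ring neighbours. The list of $b^\beta_\nu$ has its ring neighbours first, then the head of its link. Of these two ring neighbours, $a_\nu$ comes first if and only if $w(\nu,\beta)\ne\beta$.

Suppose that every ring represents a value and all links are empty. The walk from the source enters a ring at $a_\nu$; let $\beta$ be the value of this ring. The walk follows the open direction. It cannot leave at an $a$-vertex, whose link is closed, and at a $b$-vertex it prefers the ring. So it visits the whole ring and reaches $b^\beta_\nu$ last. Both ring neighbours are then visited, and it takes the link. The next ring is unvisited, because no variable is tested twice. The walk thus follows the branch of the pass. It ends at the sink, whose arcs were all empty.

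After one unit has been sent, two open routes lead from $b^\beta_\nu$ to $a_\nu$ in each visited ring: the direct step, and the long way back. The walk from the sink takes the only link carrying flow into it and arrives at $b^\beta_\nu$, where the list selects one of the two routes. The long route is followed to its end, as before, since all other links entering this ring are empty. At $a_\nu$ the link is now open backwards and comes first. The walk goes back in this way through all the visited rings and ends at the source.

The direct step completes the reversal of the ring, while the long route restores it. The new value is therefore $w(\nu,\beta)$, and all links are empty again. Any arc of the ring has the last property stated. ∎

**Theorem 2**

*Given a network with integer capacities written in binary, a total order on its arcs and an arc $e$, it is PSPACE-complete to decide whether the lexicographical run ends with $f(e)>0$. The problem remains so when all capacities are powers of 2.*

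*Proof*

The run can be simulated while storing only the current integral flow and the labels, so the problem is in PSPACE.

Take a language in PSPACE and an input. There is a deterministic Turing machine which decides this input on polynomially many binary cells $\xi_1,\dots,\xi_r$. We may assume that it finally idles without changing any cell, and that $\xi_1$, initially 0, ends as 1 exactly when the input is accepted.

Call *instruction* a triple made of a state, a head position and the parity of the number of moves made. The set $I$ of instructions has polynomial size, and the machine idles after at most $|I|2^r$ moves. Add a variable holding the parity, and for each $\ell\in I$ a variable $\eta_\ell$, equal to 1 exactly when $\ell$ is the current instruction. One move is then one pass through the following tree:

a. Test the parity and complement it.

b. Test in turn the variables $\eta_\ell$ of the parity just read, writing 0, until one is found to have been 1. (If none is found, stop; this will not occur.)

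c. Test the cell scanned by this instruction, and write the value which the machine prescribes.

d. Test $\eta_{\ell'}$, where $\ell'$ is the next instruction, and write 1.

Since $\ell'$ has the other parity, no variable is tested twice. The tree has $O(|I|)$ nodes.

Take the least $k$ with $2^{k-1}\ge|I|2^r$. Double the shuttle of Proposition 7 $k$ times, giving all four arcs of the $i$-th doubling the capacity $2^{i-1}$. By Proposition 6, the first $2^k$ greedy walks from the source reach the sink, each with least residual capacity 1. They saturate both arcs leaving the source, so they are the whole lexicographical run.

The innermost shuttle has then made $2^{k-1}$ round trips, and the arc associated with $\xi_1$ carries flow exactly when the input is accepted. Subdividing the arcs turns the lists into a total order. ∎

## 6. The case of generic real data

The preceding networks have capacities of very different sizes. We now make the run itself compute such quantities, starting from capacities which all lie in $[1,2]$.

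6.1. A *program* is a fixed sequence of operations of three kinds: the sum $x+y$, the truncated difference $(x-y)^+=\max(x-y,0)$, and the production of two copies of $x$. Every value is to be used exactly once, as an operand or as an output. This is arranged, at the cost of a constant factor, by deleting useless operations and inserting copies. Note that

$$\min(x,y)=\bigl(x-(x-y)^+\bigr)^+,\qquad |x-y|=(x-y)^++(y-x)^+ .$$

Let $k\ge1$. A pair $\alpha,\beta\in[1,2]$ will be called *$k$-generic* if $\alpha/\beta$ is not the quotient of two positive integers at most $2^{k(k+1)}$.

**Proposition 8**

*There is a program of $O(k^2)$ operations which, from any $k$-generic pair, computes*

$$\gamma_0=\delta,\qquad \gamma_i=2^{i-1}\delta\quad(1\le i\le k) \tag{2}$$

*for some $\delta$ with $0<\delta\le2^{1-k}$. All intermediate values lie in $[0,16]$.*

*Proof*

Put $K=4\alpha$, so that $4\le K\le 8$, and start with $(a,d)=(\alpha,\beta)$. Perform $k$ times the following round:

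a. Compute $c_0=d$ and $c_{i+1}=\min(2c_i,K)$ for $0\le i<k$.

b. For $i=k,k-1,\dots,0$, replace $a$ by $\min(a,|a-c_i|)$.

c. Exchange $a$ and $d$.

Let $\delta$ be the least of the $k+1$ successive values of $d$. The numbers (2) follow by doubling.

Both $a$ and $d$ stay in $[0,2]$, and $c_i=\min(2^id,K)$. If $c_i=K$, step b leaves $a$ unchanged. Otherwise it leaves $a$ unchanged or replaces it by $\pm(a-2^id)$. So $(a,d)$ is always the image of $(\alpha,\beta)$ under an integer matrix of determinant $\pm1$. A round multiplies the largest absolute value of an entry by at most $2^{k+1}$. Since the pair is $k$-generic, neither $a$ nor $d$ vanishes, and $\delta>0$.

Suppose that $d\ge2^{1-k}$ at the start of a round. Then $a\le2\le c_k$. If $a\le c_i$ before the index $i$ is treated, then $a\le c_i/2$ afterwards; and $c_i/2\le c_{i-1}$ for $i\ge1$. Step b therefore ends with $a\le d/2$. Thus each round at least halves $d$ until $d$ falls below $2^{1-k}$, and $\delta\le2^{1-k}$. No value exceeds $2K\le16$. ∎

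6.2. We translate this program into a network. Two arcs $e_1,e_2$ leaving $s$ have the capacities $\alpha,\beta$. The other arcs leaving $s$ have arbitrary capacities in $[16,32]$. One arc $(o,t)$ has an arbitrary capacity in $[3,6]$. All remaining arcs are *wide*, which means that their capacities are at least 100.

Each value of the program has a *register*. This consists of three vertices $u,v,w$, a *reading arc* $(s,w)$, and the wide arcs

$$(u,v),\quad(u,w),\quad(w,v),\quad(w,t),\quad(u,u^*),\quad(v,v^*),$$

where $u^*$ and $v^*$ lie outside the register. The lists are

$$u:(v,w,u^*),\qquad v:(u,v^*),\qquad w:(v,t).$$

The *content* of the register is $z=f(u,v)$. As long as no wide arc is saturated, a greedy walk entering the register proceeds as follows:

| Entry | Route | Effect on the content |
|---|---|---|
| at $u$ | $u\to v\to v^*$ | increases |
| at $v$, with $z>0$ | $v\to u\to w\to t$ | decreases |
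| at $v$, with $z=0$ | $v\to v^*$ | none |
| at $w$, with $z>0$ | $w\to v\to u\to u^*$ | decreases |
| at $w$, with $z=0$ | $w\to v\to v^*$ | none |

The arcs $e_1,e_2$ end at the vertices $u$ of the two input registers. The list of $s$ has $e_1,e_2$ first. Then come the reading arcs of the operands, in the order of the program and with $x$ before $y$ in $(x-y)^+$. Then come those of the outputs, and finally an arc $(s,o)$.

We take $v^*=t$ unless otherwise stated, and connect the registers as follows:

(i) For $x+y$, the vertex $u^*$ of each operand is the vertex $u$ of the result;

(ii) For $(x-y)^+$, the vertex $u^*$ of $x$ is the vertex $u$ of the result, and the vertex $u^*$ of $y$ is the vertex $v$ of the result;

(iii) For two copies $x',x''$ of $x$, named so that $x''$ is read first, the vertex $u^*$ of $x$ is the vertex $u$ of $x'$, and the vertex $v^*$ of $x'$ is the vertex $u$ of $x''$.

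The outputs feed a counter. Take the graph and lists obtained by doubling a single arc $(s_0,t_0)$ $k$ times, and let $s_i,t_i$ be the terminals added by the $i$-th doubling. Put $s_{-1}=t_0$.

For $0\le i\le k$, replace the arc $(s_i,s_{i-1})$ by a vertex $n_i$ and the two arcs $(n_i,s_i)$, $(n_i,s_{i-1})$. The list of $n_i$ is $(s_i,s_{i-1})$. In the list of each of these two vertices, $n_i$ takes the place of the other one. The vertex $u^*$ of the output $\gamma_i$ is $n_i$.

Add the arcs $(s_i,o)$ for $0\le i\le k$, and put $o$ at the head of the list of each such $s_i$. Add a vertex $o'$ and the arcs $(o,t)$, $(o,o')$, $(o',s_k)$, $(t_k,t)$. The list of $o$ is $(t,o')$, that of $o'$ is $(s_k)$, and $t$ is appended to the list of $t_k$.

**Proposition 9**

*If $\alpha,\beta$ is $k$-generic, the lexicographical run of this network has at least $2^k$ augmentations.*

*Proof*

All the greedy walks described below reach $t$. Hence the arcs leaving $s$ are saturated one after another, in the order of the list. The arcs $e_1,e_2$ give the input registers the contents $\alpha,\beta$.

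Suppose that a register has its correct content $z\le16$ when its reading arc is reached. By the table, exactly $z$ units are delivered to $u^*$, and the surplus goes to $v^*$. Again by the table, connections (i)–(iii) then give the results their correct contents. The surplus goes straight to $t$, except that the surplus of a copy $x'$ crosses the register of $x''$, which has already been read. By induction, the program is executed correctly.

The total amount crossing a register is at most 32 while it is being filled, 32 while it is being read, and 32 from the surplus of its twin. So none of its wide arcs is saturated.

The output $\gamma_i$ is delivered along $n_i\to s_i\to o\to t$. The arc $(o,t)$ stays open, because $\sum_i\gamma_i=2^k\delta\le2$. Next the chain $(s,o,t)$ saturates $(o,t)$, leaving a residual capacity of at least 10 on $(s,o)$. The following walks begin with $(s,o,o',s_k)$, and so skip $o$ in every list.

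From now on the arcs $(n_i,s_i)$ and $(n_i,s_{i-1})$ carry $\gamma_i-\psi$ and $\psi$, where initially $\psi=0$. A walk can cross $n_i$ exactly as it could cross an arc $(s_i,s_{i-1})$ of capacity $\gamma_i$ carrying $\psi$. By (2), these are the capacities required in Proposition 6.

It remains to check that no walk enters $n_i$ when the vertex beyond is already visited, for it could then escape into a register. Every walk crosses $n_0$ on first reaching $s_0$ or $t_0$, so let $i\ge1$ and consider the quarters of the $i$-th doubling. The step $s_i\to n_i$ is taken as intended in quarter 1, is closed in quarters 2 and 3, and leads to a visited vertex in quarter 4. In the list of $s_{i-1}$, the vertex $n_i$ comes after the inner neighbours and after $t_i$. It is therefore reached only in quarter 4, when $s_i$ is unvisited.

Proposition 6 now gives $2^k$ walks from $s_k$ to $t_k$. Each continues to $t$ and carries exactly $\delta$, so the wide arcs of the counter are never saturated. ∎

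**Theorem 3**

*For each $k\ge1$ there is a graph with $O(k^2)$ arcs, a total order on them, and two arcs $e_1,e_2$ with the following property. For all capacities in $[1,2]$ such that the pair $\kappa(e_1),\kappa(e_2)$ is $k$-generic, and in particular whenever its ratio is irrational, the lexicographical run has at least $2^k$ augmentations.*

*Proof*

In the network of 6.2, replace each arc other than $e_1,e_2$ by a bundle of $B$ parallel paths of two arcs, placed consecutively in the lists of both ends. Take $B=16$ for the arcs leaving $s$, $B=3$ for $(o,t)$, and $B=100$ otherwise. With capacities in $[1,2]$, a bundle has a total capacity in $[B,2B]$, as 6.2 requires.

The lists can be concatenated into a total order, as in Section 2. The arcs $e_1,e_2$ cause no conflict, because the position of $s$ in a list is immaterial.

Augmenting chains of the new network project onto those of the old one, and each of the latter can be lifted. The smallest chain projects onto the smallest chain. Otherwise we could lift a smaller one, keeping the same members of the bundles along the common initial segment, and obtain a contradiction.

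By Proposition 1, the projected run therefore repeats each chain of the old lexicographical run until that chain is saturated. It is at least as long as the old run, and Proposition 9 applies. ∎

With all capacities equal to 1, the same graph needs at most $m$ augmentations. If the capacities are drawn independently from $[1,1+\varepsilon]$ with any densities, where $0<\varepsilon\le1$, it needs $2^{\Omega(\sqrt m)}$ with probability one.

## 7. Application to the minimum cost potential problem

7.1. Here each arc has a cost $c$ and an interval $[l,L]$. One seeks a potential $\pi$ whose tension $\theta_{xy}=\pi_y-\pi_x$ lies in these intervals and minimizes $\langle c,\theta\rangle$. We recall the algorithm of [15] in the case we need, where $l<L$ on every arc and the current tension is feasible.

The algorithm maintains $\pi$ and $\bar c=c+\varphi$, where $\varphi$ is a circulation. An arc is *in kilter* if $\bar c>0$ implies $\theta=l$, and $\bar c<0$ implies $\theta=L$. An arc in kilter remains so. The lexicographical labeling may cross an arc

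$$\text{forwards if }\ \bar c<0\ \text{ or }\ \theta=l,\qquad\text{backwards if }\ \bar c>0\ \text{ or }\ \theta=L. \tag{3}$$

The *target* is the smallest arc out of kilter, and the algorithm stops if there is none. In our instances the target has $\bar c<0$ and $\theta<L$. The labeling then starts from its head and seeks its tail.

If the tail is reached, a *breakthrough* occurs: $\varphi$ is increased around the cycle found until some non-zero $\bar c$ on it becomes zero. Otherwise $\pi$ is raised on the labeled set $M$ as far as the intervals allow.

Given a network $N$, replace each arc $(x,y)$ of capacity $\kappa$ by two arcs in series. The first has interval $[0,1]$ and cost 0. The second has interval $[-1,0]$ and cost $-\kappa$. Add a return arc $(t,s)$ with interval $[0,1]$ and cost $-1-\sum_U\kappa$. Call the resulting problem $T(N)$.

**Proposition 10**

*Start the algorithm on $T(N)$ from $\pi=0$, $\varphi=0$, with any order. Its breakthroughs are the augmentations of the lexicographical run of $N$ for the induced lists. It then raises $\pi$ by 1 on the labeled set and stops.*

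*Proof*

Only the return arc is out of kilter. The two arcs replacing $(x,y)$ carry the same flow $\varphi$, and their values of $\bar c$ are $\varphi$ and $\varphi-\kappa$. By (3), while $\theta=0$ the pair can be crossed forwards exactly when $\varphi<\kappa$, and backwards exactly when $\varphi>0$. It limits the change of flow to $\kappa-\varphi$ and to $\varphi$ respectively. The return arc never sets the limit. This proves the first assertion.

When $t$ cannot be reached, every arc between $M$ and its complement allows a rise of exactly 1. This rise puts the return arc in kilter. ∎

7.2. We can now treat both the number of breakthroughs and the tension returned.

**Theorem 4**

*Consider Pla's algorithm, started from $\pi=0$, $\varphi=0$, on problems with integer costs and all bounds in $\{-1,0,1\}$.*

*(i) For each $k$ there is such a problem with $92k+3$ arcs on which at least $2^k$ breakthroughs occur, whatever the order.*

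*(ii) Given such a problem, an order and an arc, it is PSPACE-hard to decide whether the tension returned is non-zero on that arc.*

*Proof*

For (i), take $T(N_k)$.

For (ii), take the network of Theorem 2, before subdivision. Insert one more clockwise triple $b^0,a,b^1$ between two triples of the ring of $\xi_1$. Add a vertex $g$ and five arcs of capacity 1:

$$(s,a),\quad(s,b^1),\quad(b^0,g),\quad(b^1,g),\quad(g,t).$$

Append $(a,b^1)$ to the list of $s$. At the three new ring vertices, put the ring neighbours first.

The first $2^k$ augmentations simulate the machine as before. The next one goes from $s$ to $a$, round the ring to $b^\beta$, and through $g$ to $t$, where $\beta$ is the final value of $\xi_1$. All arcs entering $t$ are then saturated, while $(s,b^1)$ is still empty.

Form the corresponding potential problem, with an order which induces these lists and has the return arc first. Make one alteration: the two arcs $(b^1,z)$, $(z,g)$ which replace $(b^1,g)$ both receive the interval $[-1,1]$ and the cost $-1$.

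While unused, these two arcs are out of kilter and behave together as an empty arc of capacity 1. After carrying one unit they are in kilter, and by (3) they cannot be crossed in either direction. The first $2^k+1$ breakthroughs are thus unchanged. Then $\pi$ is raised by 1 on a set $M$ which contains $b^1$, and the return arc comes into kilter.

If $\beta=1$, the altered arcs have been used, and $z\notin M$. All arcs are in kilter, and the algorithm stops with $\theta_{b^1z}=-1$.

If $\beta=0$, the labeling can follow a cycle from $b^1$ through $z$, $g$ and $b^0$, and back along the ring to $b^1$. This cycle lies in $M$, so its tensions remain 0. The next target is one of the altered arcs, and the cycle guarantees a breakthrough. The cycle found contains both altered arcs, since $z$ has no others. By integrality the change of flow is 1, which puts both in kilter. The algorithm stops with $\theta_{b^1z}=0$. ∎

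## 8. The lexicographical labeling: limits of a general tool

Breadth-first labeling solves $N_k$ with $O(k^2)$ augmentations [8], and $T(N_k)$ with $O(k^2)$ breakthroughs and one change of potential. The exponential behaviour in Theorems 1 and 4(i) is therefore due to depth-first labeling itself. Sorting the arcs by capacity or by initial distance to the sink, shuffling them once at random, or deriving an order from a known optimal flow cannot remove it.

Nor does it help to use the variant which labels all the neighbours of a vertex, in a fixed order, and keeps the unscanned vertices on a stack. When every arc is subdivided, that variant performs a lexicographical labeling of the original network with the lists reversed. Theorems 1 and 2 thus apply to it after subdivision.

Theorem 1 does not cover rules which reorder the arcs between searches and violate (D). Some restriction of this kind is unavoidable, since any augmenting chain is the smallest for a suitable order. What the theorem shows is that every polynomial augmenting rule must sometimes give up an initial segment which could still be extended to the sink.

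Theorems 2 and 3 use a prescribed order. We do not know whether they have analogues valid for all orders at once, nor whether $\sqrt m$ can be replaced by $m$ for generic capacities.
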